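# Rest-Katyusha Revisited: A Short Convergence Proof via a Single Sublevel Set

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the theorem of Tang, Golbabaee, Bach and Davies that restarted Katyusha converges at an accelerated linear rate, up to a statistical tolerance, under restricted strong convexity. On one fixed sublevel set, the expected gap after a restart is at most a weighted average of the contracted gap and the tolerance. This linear recursion replaces the original induction over shrinking sublevel sets and confidence levels. All parameters are unchanged, and the failure probability improves from $\rho$ to $\rho^2/3$. We also treat the restarts made after the tolerance is reached, which the theorem includes but the original argument does not cover.

## 1 Introduction

A standard way to estimate a structured parameter $x^\dagger\in\mathbb R^d$ from $n$ samples is to solve the regularized problem

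$$x^\star\in\arg\min_x\{F(x):=f(x)+\lambda g(x)\},\qquad f(x):=\frac1n\sum_{i=1}^nf_i(x).\tag{1}$$

The losses $f_i$ are convex and smooth, $\lambda>0$, and the norm $g$ promotes structure such as sparsity. We write $\Delta(x):=F(x)-F(x^\star)$ for the optimality gap and $\|\cdot\|$ for the Euclidean norm. Tang et al. [1] showed that a restarted version of Allen-Zhu's Katyusha algorithm [2] can solve (1) to statistical accuracy at an accelerated linear rate, even when $F$ is not strongly convex.

### 1.1 Restarting accelerated methods

Under quadratic growth, restarts turn an accelerated sublinear rate into a linear one [3]. When the growth is only local, the iterates must also stay in the region where it holds. For deterministic methods this follows from the *non-blowout* property: the objective never exceeds its initial value [4, Proposition 1]. For randomized methods, Fercoq and Qu [5] enforce this property by rejecting unsuccessful runs. Chen et al. [6] obtain it in expectation for a strongly convex variant of Katyusha. Rest-Katyusha uses the non-strongly convex variant and has no rejection step.

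### 1.2 Restricted strong convexity and the residual term

Restricted strong convexity (RSC) [7, 8] gives quadratic growth up to a residual that is quadratic in the gap. The analyses of proximal gradient descent [8], SVRG [9] and accelerated coordinate descent [10] control this residual on a sequence of shrinking sublevel sets.

The proof in [1], the only one we know for Rest-Katyusha, follows the same route. It couples three auxiliary sequences, for the accuracy, the confidence and the residual, and verifies a quadratic condition at each restart. It imports two lemmas, from [2] and [10].

### 1.3 This work

We work on a single sublevel set, where one use of the convexity of the square makes the residual linear. The three sequences and the condition at each restart then disappear (Section A). We also prove the two supporting lemmas directly (Section B). This covers every horizon reached by the original argument.

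For the remaining horizons, we prove that Katyusha has the non-blowout property in expectation (Section C). That section has no counterpart in [1], and the complexity bound does not need it.

## 2 The Restarted Katyusha Algorithm

The run $\mathrm{Katyusha}(x,S)$ has $S$ epochs of $m=2n$ steps. We number the steps $k=1,\dots,N$, with $N=mS$. If step $k$ belongs to epoch $s\in\{0,\dots,S-1\}$, put $\sigma_k:=s+4$ and $\theta_k:=2/\sigma_k$.

For any sequence $a=(a_0,\dots,a_N)$ of numbers or vectors, let $\hat a_k$ be its mean over the epoch preceding that of step $k$, with $\hat a_k:=a_0$ in epoch $0$. Let $\bar a$ be its mean over the last epoch.

Starting from $y_0=z_0=x$, step $k$ draws a fresh uniform index $i$ and computes

$$\begin{aligned}
x_k&=\theta_kz_{k-1}+\tfrac12\hat y_k+(\tfrac12-\theta_k)y_{k-1},\\
\nabla_k&=\nabla f(\hat y_k)+\nabla f_i(x_k)-\nabla f_i(\hat y_k),\\
z_k&=\arg\min_z\ \tfrac{3L\theta_k}{2}\|z-z_{k-1}\|^2+\langle\nabla_k,z\rangle+\lambda g(z),\\
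y_k&=\arg\min_y\ \tfrac{3L}{2}\|y-x_k\|^2+\langle\nabla_k,y\rangle+\lambda g(y).
\end{aligned}$$

The output is $x^+:=\bar y$, or $x^+:=x$ if $S=0$.

**Rest-Katyusha** computes the warm start $x^1=\mathrm{Katyusha}(x^0,S_0)$, followed by $x^{t+1}=\mathrm{Katyusha}(x^t,S)$ for $t=1,\dots,T$. We abbreviate $\Delta_t:=\Delta(x^t)$.

## 3 Convergence analysis

### 3.1 Generic assumptions

We use the assumptions of [1]. As in the framework [7, 8] from which they come, $g$ is a norm and $g^*$ is its dual. Subscripts $\mathcal M$ and $\mathcal M^\perp$ denote orthogonal projections onto a subspace $\mathcal M$ and its complement.

**A.1.** *(Decomposability)* $g(a+b)=g(a)+g(b)$ for $a\in\mathcal M$ and $b\in\mathcal M^\perp$.

**A.2.** *(RSC)* For some $\gamma>0$, $\tau\ge0$ and all $x$,

$$f(x)-f(x^\star)-\langle\nabla f(x^\star),x-x^\star\rangle\ge\tfrac\gamma2\|x-x^\star\|^2-\tau g^2(x-x^\star).$$

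**A.3.** *(Smoothness)* Every $f_i$ is convex, and $\nabla f_i$ is $L$-Lipschitz.

**A.4.** *(Regularization level)* $\lambda\ge(1+\frac1c)\,g^*(\nabla f(x^\dagger))$ for some $c\ge1$.

Let $\Phi:=\sup\{g(v):v\in\mathcal M,\ \|v\|\le1\}$ be the subspace compatibility, and define

$$\varepsilon:=2\Phi\|x^\dagger-x^\star\|+4g(x^\dagger_{\mathcal M^\perp}),\qquad \mu_c:=\tfrac\gamma2-8\tau(1+c)^2\Phi^2,$$

$$\mathcal D(x,u):=16\big(F(x)-F(u)\big)+\frac{6L}{n}\|x-u\|^2,\qquad K:=\frac{6L\tau(1+c)^2}{8n\mu_c+3L}.$$

Throughout, $\mu_c>0$, as is implicit in [1].

### 3.2 Main results

The structural assumptions enter only through the following growth estimate.

**Lemma 3.1.** *(Effective RSC) Under A.1–A.4, every $x\in\mathbb R^d$ satisfies*

$$\mu_c\|x-x^\star\|^2\le\Delta(x)+2\tau(1+c)^2\Big(\frac{\Delta(x)}\lambda+2\varepsilon\Big)^2.\tag{2}$$

We can now state [1, Theorem 3.4], with its high-probability event made explicit.

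**Theorem 3.2.** *Assume A.1–A.4, let $\rho\in(0,1)$ and $\beta\ge2$, and run Rest-Katyusha with*

$$S_0\ge\left\lceil\Big(1+\frac2{\rho\lambda}\Big)\sqrt{K\,\mathcal D(x^0,x^\star)}\right\rceil,\qquad S=\left\lceil\beta\sqrt{32+\frac{12L}{n\mu_c}}\right\rceil.$$

*Put $\eta:=\mathcal D(x^0,x^\star)/(S_0+4)^2$ and $h:=4\eta/\rho^2$. For every $T\ge0$, the event $G_T:=\{\Delta_t\le h\text{ for }1\le t\le T\}$ has probability at least $1-\rho^2/3\ge1-\rho$, and*

$$\mathbb E\big[F(x^{T+1})-F(x^\star)\,\big|\,G_T\big]\le\max\left\{\varepsilon,\ \Big(\frac1{\beta^2}\Big)^T\frac{\mathcal D(x^0,x^\star)}{(S_0+4)^2}\right\}.\tag{3}$$

**Corollary 3.3.** *For fixed $\beta$ and any $\delta>\varepsilon$, the bound (3) reaches $\delta$ after*

$$O\Big(n+\sqrt{nL/\mu_c}\Big)\log\Big(2+\frac\eta\delta\Big)+O(n)S_0$$

*stochastic gradient evaluations.*

**High probability statement.** In [1], the expectation bound is said to hold with probability $1-\rho$. In the proof there, this is the probability that Markov bounds on $\Delta_1,\dots,\Delta_T$ all hold. We therefore read the statement as a bound conditional on an event of that probability. Neither proof bounds the expectation on the complementary event.

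**Proof technique.** Stopping a process when it leaves a fixed level set is classical in stochastic stability [11]; see also [12, Appendix B]. Our observation is that the given $S_0$ already makes the RSC recursion linear on one such set, with exactly the required constants.

**Range of horizons.** The proof in [1] bounds $\varepsilon$ by $\beta^{-2(t-1)}\eta$ at restart $t$. It therefore applies when

$$\varepsilon\le\beta^{-2(T-1)}\eta.\tag{4}$$

Sections A and B prove the theorem under (4), and Section C removes this restriction.

**The tolerance.** Lemma 3.1 has $2\varepsilon$ where [1, Lemma 3.3] has $\varepsilon$. The derivation in [10] bounds $g((x-x^\dagger)_{\mathcal M})$ by $\Phi\|x-x^\star\|$, omitting the term $\Phi\|x^\star-x^\dagger\|$ from the triangle inequality. We keep that term and still obtain (3) with the original $\varepsilon$.

## 4 Conclusion

The accelerated rate of Rest-Katyusha follows from a linear recursion on one sublevel set and a geometric sum of exit probabilities. The guarantee persists after the tolerance is reached, because the gaps at the restart points form a supermartingale.

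---

# Supplementary Material

## A Proof of Theorem 3.2 under (4), and of Corollary 3.3

We use Allen-Zhu's estimate for one run [2, Theorem 4.1], which we reprove in Section B.

**Lemma A.1.** *Under A.3, the output $x^+$ of $\mathrm{Katyusha}(x,S)$ satisfies $\mathbb E\,\Delta(x^+)\le\mathcal D(x,x^\star)/(S+4)^2$.*

In particular $\mathbb E\Delta_1\le\eta$, which is the case $T=0$ of the theorem. If $\eta=0$, then $x^0=x^\star$ and no update moves it. So let $T\ge1$ and $\eta>0$. Steps 1 and 2 use only $\varepsilon\le\eta$, which follows from (4).

**Step 1: a linear recursion.** Start a run of $S$ epochs at a point with gap $\Delta\le h$. Insert (2) into Lemma A.1 and use $S^2\ge2\beta^2\big(16+\frac{6L}{n\mu_c}\big)$:

$$\mathbb E\,\Delta(x^+)\le\frac1{2\beta^2}\Big[\Delta+K\Big(\frac\Delta\lambda+2\varepsilon\Big)^2\Big].$$

The choice of $S_0$ gives $K(1+\frac2{\rho\lambda})^2\le1/\eta$. With $p:=2/(2+\rho\lambda)\in(0,1)$, convexity of the square yields

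$$K\Big(\frac\Delta\lambda+2\varepsilon\Big)^2\le\frac1\eta\Big(p\,\frac{\rho\Delta}2+(1-p)\,2\varepsilon\Big)^2\le p\,\frac{\Delta^2}h+(1-p)\frac{4\varepsilon^2}\eta\le p\Delta+4(1-p)\varepsilon.$$

Since $\beta^2\ge4$, we conclude that

$$\mathbb E\,\Delta(x^+)\le\frac{1+p}2\cdot\frac\Delta{\beta^2}+\frac{1-p}2\cdot\varepsilon.\tag{5}$$

**Step 2: the expectation.** Let $r_t:=\mathbb E[\Delta_{t+1}\mid G_t]$, so that $r_0\le\eta$. Passing from $G_{t-1}$ to $G_t$ discards the values of $\Delta_t$ above $h$, which can only lower its mean. Thus, whenever $r_{t-1}\le\eta<h$, the event $G_t$ has positive probability and

$$\mathbb E[\Delta_t\mid G_t]\le r_{t-1}.\tag{6}$$

The next run uses fresh samples, so (5) and (6) give $r_t\le\max\{\varepsilon,r_{t-1}/\beta^2\}\le\eta$. Iterating gives $r_t\le\max\{\varepsilon,\beta^{-2t}\eta\}$ for all $t$, which is (3).

**Step 3: the probability.** Under (4), we have $r_t\le\beta^{-2t}\eta$ for $t<T$. By Markov's inequality,

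$$1-\mathbb P(G_T)\le\sum_{t=0}^{T-1}\mathbb P(\Delta_{t+1}>h\mid G_t)\le\sum_{t=0}^{T-1}\frac{r_t}h\le\frac{4\eta}{3h}=\frac{\rho^2}3.\qquad\square$$

**Proof of Corollary 3.3.** Take the least $T\ge0$ with $\beta^{-2T}\eta\le\delta$. Since $\delta>\varepsilon$, either $T=0$ or (4) holds. An epoch uses at most $n+2m=5n$ gradients, so the total is at most $5n(S_0+TS)$. $\square$

## B Proofs of the two lemmas

**Proof of Lemma 3.1.** We use the cone argument of [7, 8, 10]. Let $v:=x-x^\dagger$. By A.1 and the triangle inequality,

$$g(x)-g(x^\dagger)\ge g(v_{\mathcal M^\perp})-g(v_{\mathcal M})-2g(x^\dagger_{\mathcal M^\perp})\ge g(v)-2\Phi\|v\|-2g(x^\dagger_{\mathcal M^\perp}).$$

By convexity and A.4, $f(x)-f(x^\dagger)\ge-\frac{c\lambda}{1+c}g(v)$. Combining these with $F(x)-F(x^\dagger)\le\Delta(x)$ gives

$$\frac{g(x-x^\dagger)}{1+c}\le\frac{\Delta(x)}\lambda+2\Phi\|x-x^\dagger\|+2g(x^\dagger_{\mathcal M^\perp}).$$

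Add the same inequality at $x^\star$, and use the triangle inequality for both norms:

$$\frac{g(x-x^\star)}{1+c}\le2\Phi\|x-x^\star\|+\Big(\frac{\Delta(x)}\lambda+2\varepsilon\Big).\tag{7}$$

Since $-\nabla f(x^\star)\in\lambda\,\partial g(x^\star)$, A.2 implies $\Delta(x)\ge\frac\gamma2\|x-x^\star\|^2-\tau g^2(x-x^\star)$. Substituting (7) and using $(a+b)^2\le2a^2+2b^2$ proves (2). $\square$

**Proof of Lemma A.1.** This is a condensed form of the argument in [2]. The case $S=0$ is immediate, so let $S\ge1$. For a sequence $a$, define the sequence $Ra$ and the linear forms $\Lambda_k$ by

$$a_k=\theta_k(Ra)_k+\tfrac12\hat a_k+(\tfrac12-\theta_k)a_{k-1},\qquad\Lambda_k(a):=16a_0+\sum_{j=1}^k\frac{4\sigma_j}m(Ra)_j.$$

Put $\kappa:=6L/n$ and $w:=Ry$. The sequence $w$ is the analogue of the extrapolated sequence of FISTA [13], and we keep track of it for Section C. Fix any $u\in\mathbb R^d$ and let $e_j:=\mathbb EF(y_j)-F(u)$.

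*One step.* Write $\theta=\theta_k$, let $\mathbb E_k$ be the expectation over the index drawn at step $k$, and set

$$\ell(v):=f(x_k)+\langle\nabla_k,v-x_k\rangle+\lambda g(v),\qquad\varphi(v):=\ell(v)+\tfrac{3L\theta}2\|v-z_{k-1}\|^2.$$

Then $\ell$ is convex, and $\mathbb E_k\ell(v)\le F(v)$ for every $v$ determined before the step. Smoothness and Young's inequality give

$$F(y_k)\le\ell(y_k)+\tfrac{3L}2\|y_k-x_k\|^2+\tfrac1{4L}\|\nabla_k-\nabla f(x_k)\|^2.\tag{8}$$

By [14, Theorem 2.1.5], A.3 implies $\|\nabla f_i(a)-\nabla f_i(b)\|^2\le2L\big(f_i(b)-f_i(a)-\langle\nabla f_i(a),b-a\rangle\big)$. Bounding the variance of $\nabla f_i(x_k)-\nabla f_i(\hat y_k)$ by its second moment, we get

$$\tfrac1{4L}\mathbb E_k\|\nabla_k-\nabla f(x_k)\|^2\le\tfrac12\big(F(\hat y_k)-\mathbb E_k\ell(\hat y_k)\big).\tag{9}$$

The point $y_k$ minimizes the $3L$-strongly convex function $\ell+\frac{3L}2\|\cdot-x_k\|^2$. For any $v$, compare it with $\theta v+\frac12\hat y_k+(\frac12-\theta)y_{k-1}$. This point differs from $x_k$ by $\theta(v-z_{k-1})$ and from $y_k$ by $\theta(v-w_k)$, so

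$$\ell(y_k)+\tfrac{3L}2\|y_k-x_k\|^2\le\tfrac12\ell(\hat y_k)+(\tfrac12-\theta)\ell(y_{k-1})+\theta\Big[\varphi(v)-\tfrac{3L\theta}2\|v-w_k\|^2\Big].\tag{10}$$

We use (10) with $v=u$ and with $v=z_k$. In the second case the bracket is at most $\varphi(u)-\frac{3L\theta}2\|u-z_k\|^2$, because $z_k$ minimizes the $3L\theta$-strongly convex function $\varphi$. Combine (8)–(10), take expectations, and multiply by $4\sigma_k/(m\theta)$:

$$\frac{4\sigma_k}m(Re)_k+\kappa\,\mathbb E\|q-u\|^2\le\kappa\,\mathbb E\|z_{k-1}-u\|^2\qquad\text{for both }q=w_k\text{ and }q=z_k.$$

Sum over the first $k$ steps, choosing $w_k$ at the last step and $z_j$ at each earlier step $j$:

$$\Lambda_k(e)+\kappa\,\mathbb E\|w_k-u\|^2\le\mathcal D(x,u)\qquad(1\le k\le N).\tag{11}$$

*The weights.* Let $A:=(S+3)(S+7)$. We claim that

$$\text{the forms }\Lambda_k(a)\text{ and }\Lambda_N(a)-A\bar a\text{ have nonnegative coefficients.}\tag{12}$$

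The term $a_0$ has weight $16$ and loses $16/m$ at each step of epoch $0$. For $1\le j\le k$ and $\sigma=\sigma_j$, the term $a_j$ enters with weight $2\sigma^2/m$. It loses at most $(\sigma+1)(\sigma-3)/m$ as the previous iterate of step $j+1$, and at most $(\sigma+1)^2/m$ through the means $\hat a$ of the next epoch. These losses total at most $(2\sigma^2-2)/m$.

In the last epoch, $\sigma=S+3$ and the only loss is at most $\sigma(\sigma-4)/m$. This leaves at least $\sigma(\sigma+4)/m=A/m$, which proves (12).

Finally take $u=x^\star$, so that $e\ge0$. Convexity, (12) and (11) give $A\,\mathbb E\Delta(x^+)\le A\bar e\le\Lambda_N(e)\le\mathcal D(x,x^\star)$. The lemma follows because $A\ge(S+4)^2$. $\square$

## C Rest-Katyusha after the tolerance is reached

**Lemma C.1.** *(Non-blowout in expectation) Under A.3, if $S\ge7$, the output $x^+$ of $\mathrm{Katyusha}(x,S)$ satisfies $\mathbb EF(x^+)\le F(x)$.*

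**Proof of Theorem 3.2 for all $T$.** The restart period satisfies $S\ge2\sqrt{32}>7$. By Lemma C.1, $(\Delta_t)_{t\ge1}$ is a nonnegative supermartingale, so Ville's maximal inequality gives

$$1-\mathbb P(G_T)\le\mathbb E\Delta_1/h\le\rho^2/4.$$

If $\varepsilon\le\eta$, Steps 1 and 2 of Section A already prove (3) for every $T$. If $\varepsilon>\eta$, Lemma C.1 and (6) give $r_T\le\dots\le r_0\le\eta<\varepsilon$. $\square$

To prove the lemma, it is not enough to take $u=x$ in (11), because the $e_j$ may then be negative. We instead take for $u$ the best point of a ball that contains the relevant averages of the iterates.

**Proof of Lemma C.1.** Shift the origin and add a constant to $F$, so that $x=0$ and $F(0)=0$. This does not affect (11) or (12).

*A comparison sequence.* Put

$$\omega_k:=2\sigma_k(\sigma_k+1)-8,\qquad C:=(S+4)(S+5)-8.$$

Note that $\omega_k=16+\sum_{\sigma=4}^{\sigma_k}4\sigma\ge\Lambda_k(1)$. Define the scalar sequence $b$ by $b_0=12$ and $Rb=\omega$. We claim that

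$$\bar b\ge C\qquad\text{and}\qquad\Lambda_k(b-C)\le0\quad(0\le k\le N).\tag{13}$$

The first inequality follows from $b_k+8\ge(\sigma_k+1)(\sigma_k+2)$, which holds by induction. Indeed, with $\sigma=\sigma_k$, both $\hat b_k+8$ and $b_{k-1}+8$ are at least $\sigma(\sigma+1)$, so

$$b_k+8\ge\tfrac2\sigma\cdot2\sigma(\sigma+1)+\big(1-\tfrac2\sigma\big)\sigma(\sigma+1)=(\sigma+1)(\sigma+2).$$

For the second inequality, the increments of $k\mapsto\Lambda_k(b-C)$ have the sign of $\omega_k-C$, which is nondecreasing. So it suffices to check the endpoints. At $k=0$ the value is $16(12-C)<0$. At $k=N$ it is

$$16(12-C)+\sum_{\sigma=4}^{S+3}4\sigma\big(2\sigma(\sigma+1)-8-C\big)=-\tfrac43(S-3)(S+4)(S+5)-80<0.$$

*The comparison point.* Let $\nu:=\max_{1\le k\le N}\kappa\,\mathbb E\|w_k\|^2/\omega_k$. Since $Ry=w$ and $Rb=\omega$, convexity of $\|\cdot\|^2$ and induction give $\kappa\,\mathbb E\|y_k\|^2\le\nu b_k$ for all $k$. Let $u$ minimize $F$ on the ball $\{v:\kappa\|v\|^2\le\nu C\}$. Then $F(u)\le0$. As before, put $e_j:=\mathbb EF(y_j)-F(u)$.

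Suppose that $\pi$ is a nonzero linear form with nonnegative coefficients and $\pi(b-C)\le0$. Then the average $\mathbb E\pi(y)/\pi(1)$ lies in the ball, so Jensen's inequality gives $\pi(e)\ge0$. By (13), this applies to the forms in (12). Hence

$$\Lambda_k(e)\ge0\quad\text{for all }k,\qquad\Lambda_N(e)\ge A\bar e.\tag{14}$$

Apply (11) with comparison point $0$, at an index $k$ attaining $\nu$. It reads

$$\Lambda_k(e)+F(u)\Lambda_k(1)+\nu\omega_k\le0.$$

By (14) and $\Lambda_k(1)\le\omega_k$, this gives $\nu\le-F(u)$. Now apply (11) with comparison point $u$ at $k=N$:

$$A\bar e\le\Lambda_N(e)\le-16F(u)+\nu C\le-(16+C)F(u)\le-AF(u).$$

The last step uses $A-16-C=S-7\ge0$. Therefore $\mathbb EF(x^+)\le\bar e+F(u)\le0=F(x)$. $\square$
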